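\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}

\title{On a Short Proof of the Minimum Principle for Impulsive Hybrid Systems with Transversal Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the Hybrid Minimum Principle (HMP) of Taringoo and Caines for time invariant impulsive hybrid systems on Riemannian manifolds. The problem is in Mayer form, with free terminal state and compact control set. The optimal trajectory switches once, on arriving transversally at a hypersurface whose edge, if there is one, it avoids. We fix the multiplier in the adjoint jump in advance, by equating weighted means of the Hamiltonian on the two arcs. A two-parameter $C^1$ family of curves and the scalar implicit function theorem then yield the minimization condition and the continuity of the Hamiltonian together. The Pontryagin Minimum Principle is not used, the optimal control need only be measurable, and the Hamiltonian is shown to be constant.
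\end{abstract}

\section{Introduction}
Necessary conditions for the optimal control of hybrid systems have been obtained in many settings, see e.g.\ \cite{BBB,CO,CV,DK,GP,HT,PC,SC,Su}. In particular, Taringoo and Caines \cite[Section 4.3]{TC} give an HMP for systems on a Riemannian manifold whose state jumps when it meets a switching hypersurface. Their theorem provides an adjoint process along which the optimal control minimizes the Hamiltonian. At the switching time the adjoint is pulled back by the jump map and corrected by a normal covector, while the Hamiltonian is continuous.

The known proofs are mainly of two kinds. In \cite{CO,HT,PC,SC,TC} a needle variation is propagated through the switching manifold. This calls for the derivative of the switching time, a treatment of both early and late arrivals, and one-sided values of the control at the switch. In \cite{DK} the arcs are instead rescaled to a fixed time interval, and the Pontryagin Minimum Principle (PMP) with endpoint constraints is applied. It is shown in \cite{BBB} that, when switching is forced by the state, this reduction can introduce competitors which are not hybrid trajectories; the method is repaired there by a PMP for a suitable class of local minima. The reductions are short, but they leave the variational work to the constrained PMP.

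In this paper we insert a short interval of constant control into the optimal control and rescale time on both arcs, so that the first arc still ends on the switching manifold and the final time is unchanged. These variations are instances of the $v$-change of time of Dubovitskii and Milyutin \cite{DM}. That insertion gives smooth dependence on parameters even for measurable controls is pointed out in \cite[Remark 4]{DO1}. Proofs of the PMP by piecewise linear changes of time are given in \cite{D,DO2}, and the combination of a pointwise inequality for the Hamiltonian with an integral equality also comes from that method. We take the idea of freezing the switching time from \cite{DK}, and the need to check admissibility from \cite{BBB}.

The simplification offered here is that transversality determines the adjoint process, through one scalar linear equation, \emph{before} the inserted control is chosen. One insertion at a time is therefore enough. There are no packets of variations, no separation or compactness argument for multipliers, and no abnormal case to exclude. Insertions before and after the switch are treated by the same formula, as are early and late arrivals, and the displacement of the switching time is never computed. The only results quoted are the $C^1$ dependence of solutions of differential equations on their data and the implicit function theorem in $\R^2$.

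Section \ref{s2} defines the problem. It makes explicit a condition used tacitly in \cite{TC}, namely that the optimal trajectory avoids the edge of the switching manifold up to the switching time. Section \ref{s3} recalls adjoint processes, and Section \ref{s4} states three lemmas and the HMP. Section \ref{s5} shows that the edge condition is needed and treats several switchings. The remaining proofs are in Appendices \ref{aA}--\ref{aC}.

\section{Hybrid Systems}\label{s2}
As in \cite[Section 4]{TC}, there are two discrete states, labelled $0$ and $1$, and the only transition is the autonomous one from $0$ to $1$.

\begin{definition}
An \emph{impulsive hybrid system} consists of a smooth Riemannian manifold $(\M,g)$, a compact set $U\subset\R^m$, controlled vector fields $f_0,f_1:\M\times U\to T\M$, a smooth embedded hypersurface $\Sw\subset\M$, possibly with boundary, and a jump map $\zeta:\M\to\M$. We also fix times $t_0<t_f$, an initial state $x_0\notin\Sw$ and a terminal cost $h:\M\to\R$.
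\end{definition}

\noindent\textbf{\textit{A1}}: The maps $\zeta$ and $h$ are $C^1$. In local coordinates, $f_i$ and $\partial_xf_i$ are continuous in $(x,u)$.

\medskip
A \emph{control} is a Lebesgue measurable map $u:[t_0,t_f]\to U$. It has the \emph{left value} $u(t^-)=w$ if $\delta^{-1}\int_{t-\delta}^t|u(s)-w|\,ds\to0$ as $\delta\downarrow0$, and right values $u(t^+)$ are defined likewise. Ordinary one-sided limits are a special case.

\begin{definition}\label{adm}
A \emph{hybrid process} with switching time $\tau\in(t_0,t_f)$ is a control $u$ together with a curve $x$, absolutely continuous on $[t_0,\tau)$ and on $[\tau,t_f]$, such that
\begin{gather*}
\dot x=f_0(x,u)\ \text{ a.e.\ on }[t_0,\tau),\qquad \dot x=f_1(x,u)\ \text{ a.e.\ on }[\tau,t_f],\\
x(t_0)=x_0,\qquad x(t)\notin\Sw\ \text{ for }t<\tau,\qquad x(\tau^-)\in\Sw,\qquad x(\tau)=\zeta(x(\tau^-)),
\end{gather*}
and such that the arrival on $\Sw$ is transversal.
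\end{definition}

In \cite{TC} transversality means that
\begin{equation}\label{T1}
u(\tau^-)\text{ exists}\quad\text{and}\quad f_0(x(\tau^-),u(\tau^-))\notin T_{x(\tau^-)}\Sw.
\end{equation}
Let $N$ be a smooth function near $x(\tau^-)$ which vanishes on $\Sw$ and has $dN\ne0$. Since $N(x(t))=-\int_t^\tau\langle dN,f_0(x,u)\rangle\,ds$, condition \eqref{T1} implies
\begin{equation}\label{T2}
\liminf_{t\uparrow\tau}\frac{|N(x(t))|}{\tau-t}>0,
\end{equation}
which makes sense for every measurable control. Either \eqref{T1} or \eqref{T2} may be adopted in Definition \ref{adm}; the proof covers both choices.

\begin{definition}
The \emph{Mayer Hybrid Optimal Control Problem} (MHOCP) is to minimize $h(x(t_f))$ over all hybrid processes.
\end{definition}

A Bolza problem takes this form when the accumulated running cost is adjoined to the state. From now on $(u^o,x^o)$ is an optimal process with switching time $t_s$, and
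\[
I_0=[t_0,t_s),\qquad I_1=[t_s,t_f],\qquad a=x^o(t_s^-).
\]

\noindent\textbf{\textit{A2}}: The set $x^o(I_0)\cup\{a\}$ does not meet the \emph{edge} $\partial\Sw\cup(\overline{\Sw}\setminus\Sw)$ of $\Sw$.

\medskip
Hypothesis A2 is automatic when $\Sw$ is closed and has no boundary. It is implicit in \cite[Appendix A]{TC}, where $\Sw$ separates a neighbourhood of $a$ and intersections with $\Sw$ are sought only there. The controllability hypothesis of \cite{TC} is not needed.

By A2 we may choose $N$ on a neighbourhood of $a$ in which $\Sw=\{N=0\}$. We choose its sign so that $N(x^o(t))<0$ just before $t_s$. The normal covector of \cite{TC}, namely $g(\mathbf n,\cdot)$ for a normal vector $\mathbf n$ to $\Sw$ at $a$, is a nonzero multiple of $dN_a$. The metric plays no other part.

\section{Adjoint Processes and the Hamiltonian}\label{s3}
The Hamiltonians $H_i:T^*\M\times U\to\R$ are
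\[
H_i(p,v)=\langle p,f_i(x,v)\rangle,\qquad p\in T_x^*\M,\quad i=0,1.
\]
An \emph{adjoint process} on $I_i$ is an absolutely continuous curve $p(t)\in T^*_{x^o(t)}\M$ which satisfies, in local coordinates,
\begin{equation}\label{adj}
\dot p=-p\,\partial_xf_i(x^o,u^o)\quad\text{a.e.}
\end{equation}
Equivalently, $\lambda=(x^o,p)$ solves Hamilton's equations $\dot\lambda=\overrightarrow{H}_i(\lambda,u^o)$. Equation \eqref{adj} is linear with bounded coefficients, so each covector at the end of an arc determines a unique adjoint process on that arc.

\begin{proposition}\label{ode}
Let $[r,r']\subset\overline{I_i}$, where $x^o$ is extended to $\overline{I_i}$ by continuity, and let $\eta$ be bounded and measurable. For $(z,\theta)$ near $(x^o(r),0)$ the solution of
\[
\dot y=(1+\theta\eta)f_i(y,u^o),\qquad y(r)=z,
\]
exists on $[r,r']$ and depends continuously on $(z,\theta)$ in the uniform topology, and $y(r')$ is a $C^1$ function of $(z,\theta)$. For every adjoint process $p$, the differentials at $(x^o(r),0)$ satisfy
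\begin{equation}\label{pair}
\langle p(r'),dy(r')\rangle-\langle p(r),dy(r)\rangle=\Big(\int_r^{r'}\eta\,H_i(p,u^o)\,ds\Big)d\theta.
\end{equation}
\end{proposition}

\begin{proof}
We use the following classical theorem, see e.g.\ \cite[Chapter 2]{BP}. Let $X(s,y)$ be measurable in $s$ and $C^1$ in $y$, with $X$ and $\partial_yX$ bounded on compact sets. Then, near a given solution of $\dot y=X(s,y)$ on a compact interval, solutions exist and depend on their initial value continuously in the uniform topology. At each time this dependence is $C^1$, and the derivative solves the linearized equation.

Apply this in finitely many successive charts, with $\theta$ as a constant state. It gives the first assertion, and shows that $\xi=dy$ solves $\dot\xi=\partial_xf_i\,\xi+\eta f_i\,d\theta$. By \eqref{adj} we have $\frac{d}{ds}\langle p,\xi\rangle=\eta H_i(p,u^o)\,d\theta$, which integrates to \eqref{pair}.
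\end{proof}

\section{The Hybrid Minimum Principle for Impulsive Hybrid Systems}\label{s4}
For $\mu\in\R$ let $p_\mu$ be the adjoint process on the two arcs determined by
\begin{equation}\label{bc}
p_\mu(t_f)=dh(x^o(t_f)),\qquad p_\mu(t_s^-)=T^*\zeta\,(p_\mu(t_s))+\mu\,dN_a,
\end{equation}
where $T^*\zeta$ is the transpose of the differential $T\zeta$ at $a$. By linearity $p_\mu=p_0+\mu\nu$, where $\nu$ is the adjoint process with $\nu=0$ on $I_1$ and $\nu(t_s^-)=dN_a$. The task is to select $\mu$.

\subsection{Preliminary Lemmas}
Hypotheses A1 and A2 are in force throughout. Transversality enters through the following estimate, which is used twice.

\begin{lemma}\label{est}
There are $\kappa>0$, $\sigma\in(t_0,t_s)$ and an open neighbourhood $W$ of $dN_a$ in $T^*\M$ such that
\[
\int_t^{t_s}H_0(\omega(s),u^o(s))\,ds\ \ge\ \kappa\,(t_s-t)
\]
for every $t\in[\sigma,t_s)$ and every continuous curve $\omega:[t,t_s)\to W$.
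\end{lemma}

\begin{proof}
For $\omega(s)=dN_{x^o(s)}$ the integral equals $-N(x^o(t))$. By \eqref{T2} there is $\kappa>0$ such that this is at least $2\kappa(t_s-t)$ for $t$ near $t_s$. Since $U$ is compact, we can choose $W$ so that each function $H_0(\cdot,v)$, $v\in U$, oscillates by at most $\kappa$ on $W$. For $s$ near $t_s$ we have $dN_{x^o(s)}\in W$, so replacing this curve by any other curve in $W$ lowers the integral by at most $\kappa(t_s-t)$.
\end{proof}

Taking $\omega=\nu$ gives a time $r\in(t_0,t_s)$ with $\int_r^{t_s}H_0(\nu,u^o)\,ds>0$. Hence at least one of the functions $1$ and $1+\mathbf 1_{[r,t_s)}$ has nonzero integral against $H_0(\nu,u^o)$ over $I_0$. Normalizing it, and using a constant on $I_1$, we fix a step function $\eta$ with
\begin{equation}\label{eta}
\eta>0,\qquad\int_{I_0}\eta\,ds=\int_{I_1}\eta\,ds=1,\qquad b:=\int_{I_0}\eta\,H_0(\nu,u^o)\,ds\ne0.
\end{equation}
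The weighted means of the Hamiltonian on the two arcs are
\begin{equation}\label{means}
c_0(\mu):=\int_{I_0}\eta\,H_0(p_\mu,u^o)\,ds=c_0(0)+\mu b,\qquad c:=\int_{I_1}\eta\,H_1(p_\mu,u^o)\,ds,
\end{equation}
and $c$ does not depend on $\mu$.

We now define the variation. Fix $j\in\{0,1\}$, a time $t^1$ interior to $I_j$, and $v\in U$. Let $\Phi^\epsilon$ be the local flow of the $C^1$ vector field $f_j(\cdot,v)$. For $(\epsilon,\theta)$ near $0\in\R^2$ put $\theta_0=\theta$ and $\theta_1=-\epsilon-\theta$, and define a curve $y$ on $[t_0,t_f]$, with jumps at the fixed times $t^1$ and $t_s$, by
\begin{equation}\label{var}
\begin{gathered}
\dot y=(1+\theta_i\eta)f_i(y,u^o)\quad\text{a.e.\ on }I_i,\quad i=0,1,\\
y(t_0)=x_0,\qquad y(t^1)=\Phi^\epsilon(y(t^{1-})),\qquad y(t_s)=\zeta(y(t_s^-)).
\end{gathered}
\end{equation}
At $(\epsilon,\theta)=0$ we have $y=x^o$. By Proposition \ref{ode} the functions
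\[
F(\epsilon,\theta)=h(y(t_f)),\qquad G(\epsilon,\theta)=N(y(t_s^-))
\]
are compositions of $C^1$ maps near the origin, and $G(0,0)=0$. The next lemma says when $y$ represents a hybrid process.

\begin{lemma}\label{comp}
If $(\epsilon,\theta)$ is sufficiently small, $\epsilon\ge0$ and $G(\epsilon,\theta)=0$, then $y(t_f)$ is the terminal state of a hybrid process. Consequently $F(\epsilon,\theta)\ge F(0,0)$.
\end{lemma}
\begin{proof}
See Appendix \ref{aA}.
\end{proof}

\begin{lemma}\label{diff}
For every $\mu\in\R$ we have, at the origin,
\begin{equation}\label{key}
d(F+\mu G)=\big(H_j(p_\mu(t^1),v)-c\big)\,d\epsilon+\big(c_0(\mu)-c\big)\,d\theta.
\end{equation}
In particular $\partial_\theta G(0,0)=b\ne0$.
\end{lemma}
\begin{proof}
See Appendix \ref{aB}.
\end{proof}

\subsection{Statement of the Hybrid Minimum Principle}

\begin{theorem}\label{hmp}
Let $(u^o,x^o)$ be optimal for the MHOCP, with its single transversal switching at $t_s$, and assume A1 and A2. Then there are $\mu,c\in\R$ and a curve $\lambda^o=(x^o,p^o)$ in $T^*\M$, absolutely continuous on each arc, with the following properties.
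\begin{enumerate}
\item[(i)] $\dot\lambda^o=\overrightarrow{H}_i(\lambda^o,u^o)$ a.e.\ on $I_i$, $i=0,1$.
\item[(ii)] $p^o(t_f)=dh(x^o(t_f))$ and $p^o(t_s^-)=T^*\zeta\,(p^o(t_s))+\mu\,dN_a$. In particular, $p^o$ is not identically zero if $dh(x^o(t_f))\ne0$.
\item[(iii)] For $i=0,1$ and almost every $t\in I_i$,
\[
H_i(p^o(t),u^o(t))=\min_{v\in U}H_i(p^o(t),v)=c.
\]
The second equality holds at every $t$, including both sides of $t_s$. The first holds at every $t$ after $u^o$ is changed on a null set.
\item[(iv)] The Hamiltonian is continuous at the switching time:
\[
H_0(p^o(t_s^-),u^o(t_s^-))=c=H_1(p^o(t_s),u^o(t_s^+)),
\]
each equality holding whenever the one-sided value of $u^o$ in it exists.
\end{enumerate}
\end{theorem}
\begin{proof}
We choose $\mu$ so that the $d\theta$ term in \eqref{key} vanishes; see Appendix \ref{aC}.
\end{proof}

These are the conclusions of \cite{TC}, where $u^o(t_s^+)$ is written $u^o(t_s)$, together with the constancy of the Hamiltonian. Two phrases of that statement have to be read as above. First, a condition on a measurable control at every time can only concern a suitable representative. Second, the adjoint is nontrivial in the sense that the cost has multiplier $1$. This gives $p^o\not\equiv0$ whenever $dh(x^o(t_f))\neq0$, and hence for every problem derived from a Bolza problem. Nothing more can be asserted: if $dh(x^o(t_f))=0$, then (i) and (ii) give $p^o=\mu\nu$, and continuity of the Hamiltonian together with \eqref{T1} forces $\mu=0$.

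\section{An Example and an Extension}\label{s5}
This section is not used in the proof of Theorem \ref{hmp}.

\subsection{The Edge of the Switching Manifold}
To see that A2 cannot be omitted, take $\M=\R^2$, $[t_0,t_f]=[0,3]$, $x_0=0$, $U=[-1,1]$, $\zeta=\mathrm{id}$ and
\[
f_0=(1,u),\qquad f_1=0,\qquad h=x_2-3x_1,\qquad\Sw=\{x_1=2\}\cup\{x_1=1,\ x_2<0\}.
\]
A process switching at time $1$ costs at least $-4$. Any other process has $x_2(1)\ge0$ and costs at least $-7$. The value $-7$ is attained with $u^o=0$ on $[0,1]$ and $u^o=-1$ afterwards, by a trajectory through the point $(1,0)\in\overline\Sw\setminus\Sw$. Conditions (i) and (ii) give $p^o_2\equiv1$, so (iii) fails on $[0,1]$. If instead $\Sw=\{x_1=2,\ x_2\ge0\}$, then $u^o=0$ is optimal, the switch occurs on $\partial\Sw$, and (iii) fails in the same way.

\subsection{Several Switchings}
Suppose that a prescribed switching sequence gives arcs $I_0,\dots,I_L$ of positive length. For $k<L$, let the $k$th arc end at its first arrival on a hypersurface $\Sw_k$, transversally and subject to A2. On each such arc choose $\eta$ as in \eqref{eta}, with corresponding number $b_k\ne0$. The multiplier $\mu_k$ at the end of $I_k$ does not affect later arcs. We can therefore choose $\mu_{L-1},\dots,\mu_0$ in turn so that all the weighted means equal the mean $c$ on $I_L$.

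In \eqref{var} take $\theta_0,\dots,\theta_{L-1}$ as parameters and put $\theta_L=-\epsilon-\sum_{k<L}\theta_k$. There is one constraint $G_k=0$ for each switch, and Appendix \ref{aA} applies to each arc. Appendix \ref{aB} gives
\[
d\Big(F+\sum_{k<L}\mu_kG_k\Big)=\big(H_j(p^o(t^1),v)-c\big)\,d\epsilon.
\]
The matrix $(\partial G_k/\partial\theta_l)_{k,l<L}$ is triangular, and by \eqref{pair} its diagonal entries at the origin are the $b_k$. The implicit function theorem thus applies as in Appendix \ref{aC}. The conclusions of Theorem \ref{hmp} follow on every arc and at every switch.

\appendix
\section{Proof of Lemma \ref{comp}}\label{aA}
Write $s$ for the independent variable in \eqref{var}. Introduce a new time $t$, starting at $t_0$, by $dt=(1+\theta_i\eta(s))\,ds$ on $I_i$. At $s=t^1$ insert an interval of length $\epsilon$, on which the control is $v$ and the state follows the flow $\Phi$. Elsewhere use the control $u^o(s(t))$ and the state $y(s(t))$. For small parameters the change of time is increasing and piecewise linear. The new control is therefore measurable, and the new curve solves $\dot x=f_i(x,u)$ on its $i$th arc, with the single jump $\zeta$. By \eqref{eta} its duration is
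\[
t_f-t_0+\epsilon+\theta_0+\theta_1=t_f-t_0.
\]
Its first arc ends on $\Sw$ because $G=0$. It remains to show that this arrival is the first one and is transversal.

Fix $\sigma'\in[\sigma,t_s)$ so close to $t_s$ that $[\sigma',t_s)$ does not contain $t^1$, and that on this interval $\eta$ is constant and $dN_{x^o(s)}\in W$. By A2 the compact set $x^o([t_0,\sigma'])$ is disjoint from $\overline\Sw$. For small parameters the part of the new curve with $s\le\sigma'$, including any inserted piece, stays close to this set and so misses $\Sw$.

For small parameters we also have $dN_{y(s)}\in W$ on $[\sigma',t_s)$, by uniform convergence and because $dN_a\in W$. Since $N(y(t_s^-))=0$, Lemma \ref{est} gives
\[
-N(y(s))=(1+\theta\eta(\sigma'))\int_s^{t_s}H_0(dN_{y(r)},u^o(r))\,dr\ \ge\ \frac{\kappa}{2}\,(t_s-s),\qquad\sigma'\le s<t_s.
\]
So this part misses $\Sw$ as well. The change of time is affine on it, so \eqref{T2} holds. If \eqref{T1} is the definition adopted, the new control has the left value $u^o(t_s^-)$ at its switching time and $y(t_s^-)$ is close to $a$, so \eqref{T1} holds by continuity. We have constructed a hybrid process ending at $y(t_f)$, and optimality gives $F(\epsilon,\theta)\ge F(0,0)$.\qed

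\section{Proof of Lemma \ref{diff}}\label{aB}
Follow the quantity $\langle p_\mu(s),dy(s)\rangle$, with differentials taken at $(\epsilon,\theta)=0$. It equals $0$ at $t_0$ and $dF$ at $t_f$. By \eqref{pair} and \eqref{means}, its increments over the three intervals cut out by $t^1$ and $t_s$ add up to $c_0(\mu)\,d\theta_0+c\,d\theta_1$. At $t^1$ we have $dy(t^1)=dy(t^{1-})+f_j(x^o(t^1),v)\,d\epsilon$, so the quantity jumps by $H_j(p_\mu(t^1),v)\,d\epsilon$. At $t_s$, by \eqref{bc}, it jumps by
\[
\langle p_\mu(t_s),T\zeta\,dy(t_s^-)\rangle-\langle p_\mu(t_s^-),dy(t_s^-)\rangle=-\mu\langle dN_a,dy(t_s^-)\rangle=-\mu\,dG.
\]
Adding these contributions and substituting $d\theta_0=d\theta$ and $d\theta_1=-d\epsilon-d\theta$ gives \eqref{key}. The functions $F$ and $G$ do not depend on $\mu$, so comparing the coefficients of $\mu\,d\theta$ gives $\partial_\theta G(0,0)=b$.\qed

\section{Proof of Theorem \ref{hmp}}\label{aC}
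\textit{Step 1}: Since $b\ne0$, there is a unique $\mu$ with $c_0(\mu)=c$. Put $p^o=p_\mu$. This choice does not involve $j$, $t^1$ or $v$, and (i) and (ii) hold by construction.

\medskip\noindent
\textit{Step 2}: Fix $j$, $t^1$ and $v$ as in \eqref{var}. Since $\partial_\theta G(0,0)\ne0$, the implicit function theorem gives a $C^1$ function $\theta(\epsilon)$ with $\theta(0)=0$ and $G(\epsilon,\theta(\epsilon))=0$. Along this curve $F=F+\mu G$, so Lemmas \ref{comp} and \ref{diff} yield
\[
0\le\frac{d}{d\epsilon}\Big|_{\epsilon=0}(F+\mu G)(\epsilon,\theta(\epsilon))=H_j(p^o(t^1),v)-c.
\]

\noindent
\textit{Step 3}: By Step 2, $H_i(p^o(t),v)\ge c$ for every $v\in U$ and every $t$ interior to $I_i$. This applies in particular to $v=u^o(t)$. On the other hand, Step 1 gives
\[
\int_{I_i}\eta\,\big(H_i(p^o,u^o)-c\big)\,dt=0,\qquad i=0,1.
\]
As $\eta>0$, it follows that $H_i(p^o(t),u^o(t))=c=\min_{v\in U}H_i(p^o(t),v)$ outside a null set $Z$.

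\medskip\noindent
\textit{Step 4}: Since $U$ is compact, $\min_{v\in U}H_i(p^o(t),v)$ is continuous on each arc up to its ends, so it equals $c$ everywhere. Replacing $u^o(t)$ by a minimizer for $t\in Z$ completes (iii). Finally, a one-sided value of $u^o$ at $t_s$ is the limit of $u^o(t_k)$ along some times $t_k\notin Z$ tending to $t_s$ from that side. Passing to the limit in $H_i(p^o(t_k),u^o(t_k))=c$ gives (iv).\qed

\end{document}
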